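\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\ua}{\underline{a}}
\newcommand{\ub}{\underline{b}}
\newcommand{\uc}{\underline{c}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\ur}{\mathbf{u}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\let\tilde\widetilde

\title{Stable Spectral Convolution in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convolution matrices of Xu and Loureiro give the Volterra convolution of two series in classical orthogonal polynomials, of degrees $M$ and $N$, in $\bigO(MN)$ operations. We show that these matrices can be applied to a tolerance $\varepsilon$ in $\bigO(n\log(n/\varepsilon))$ operations, where $n\geqslant M+N+2$ is a power of two and $\varepsilon\geqslant 2^{-n/\log n}$. In the standard floating-point model with correctly rounded precomputed constants, we prove that rounding errors are amplified by $\bigO(\log^3(n/\varepsilon))$ for Chebyshev series, and by at most a power of $n$ for Jacobi series with fixed parameters. As an application, a convolution equation of the second kind with data of degree less than $n$ is solved in $\bigO(n\log^2(n/\eta))$ operations, provided that its resolvent kernel can be approximated in the same degree to a sufficiently small error $\eta\geqslant 2^{-n/\log n}$.
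\end{abstract}

\begin{keywords}
Volterra convolution, Chebyshev polynomials, Jacobi polynomials, fast algorithms, rounding error analysis, spectral methods
\end{keywords}

\begin{AMS}
44A35, 65R10, 65R20, 65T50, 65G50, 33C45
\end{AMS}

\section{Introduction}
Convolution describes sums of independent random variables, the response of time-invariant systems, and the memory terms of renewal equations. For periodic functions, the fast Fourier transform (FFT) computes it quickly and stably. A smooth function on an interval is more naturally represented by a Chebyshev or Legendre series \cite{tre}, and the convolution algorithms in use for such series have quadratic cost.

Consider the Chebyshev series
\begin{equation}
f(x)=\sum_{m=0}^M a_mT_m(2x-1),\qquad g(x)=\sum_{m=0}^N b_mT_m(2x-1),\qquad x\in[0,1],
\end{equation}
extended by zero to the real line. Their convolution $h=f*g$ is supported on $[0,2]$, and its left half is the Volterra integral
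\begin{equation}
h(x)=\int_0^x f(x-t)g(t)\md t=\sum_{m=0}^{M+N+1}c_mT_m(2x-1),\qquad x\in[0,1]. \label{V}
\end{equation}
The coefficient vectors satisfy $\uc=R\ub$, where the \emph{convolution matrix} $R$ depends linearly on $\ua$. (On $[-1,1]$ the matrix is $2R$.) The right half is of the same kind, since $h(2-x)$ is the convolution of $f(1-x)$ and $g(1-x)$. Our aim is to compute $R\ub$ at essentially the cost of an FFT, with a proof of stability.

Hale and Townsend \cite{ht} found a recurrence for the Legendre analogue of $R$, which gives a quadratic algorithm. Xu and Loureiro \cite{xl} derived recurrences and a symmetry relation in the Chebyshev, Gegenbauer, and Jacobi bases, and used them to construct $R$ in $\bigO(MN)$ operations. They support the stability of the construction by an inspection of amplification factors and by experiments. In \cite{lx} they give closed forms for the entries and raise the possibility of faster algorithms. Since $R$ generally has on the order of $MN$ nonzero entries, such an algorithm cannot form it.

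Sparse spectral methods for Volterra equations have since been developed by Hale \cite{hale}, Gutleb and Olver \cite{go}, and Chen and Xu \cite{cx}. The last two treat kernels that need not be of convolution type. These methods lead to banded or almost-banded systems, whose solution takes $\bigO(M^2N)$ operations for a kernel of degree $M$. This is linear in $N$ for a fixed kernel, but cubic when the kernel is as complicated as the solution.

Near-linear operation counts are known in other settings. In exact arithmetic one may pass to monomials by the algorithms of Bostan, Salvy, and Schost \cite{bss}, after which \eqref{V} is a scaled polynomial product. That change of basis is exponentially ill-conditioned. Xu, Austin, and Wei \cite{xaw} give a fast algorithm for functions represented by Fourier extensions. Closest to our method is that of Hackbusch \cite{hac1,hac2}, who computes projected convolutions of piecewise polynomials on locally refined grids by FFTs on each level of refinement. We are not aware of an earlier algorithm for \eqref{V} that has both subquadratic cost and a proven polynomial bound on the growth of rounding errors.

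In this article we give one. Logarithms are to base two, and we assume that
\begin{equation}
n\geqslant\max\{4,M+N+2\}\text{ is a power of two},\quad 2^{-n/\log n}\leqslant\varepsilon\leqslant\tfrac12,\quad L=\log(n/\varepsilon). \label{ass}
\end{equation}
A smaller tolerance can be accommodated by increasing $n$. Our algorithm takes $\bigO(nL)$ operations, including all precomputation. With a small unit roundoff $\ur$ and correctly rounded precomputed constants, its error in $\uc$ is at most
\[
(\varepsilon+CL^3\ur)\,\|\ua\|_2\|\ub\|_2
\]
(Theorems \ref{THM:main} and \ref{THM:stab}). For Jacobi series with fixed parameters the same holds with $n^C$ in place of $CL^3$ (Theorem \ref{THM:jac}). Thus, for $M$ and $N$ of order $n$ and polynomially small $\varepsilon$, the cost in \cite{ht,xl} drops from $\bigO(n^2)$ to $\bigO(n\log n)$, using numbers of $\bigO(\log n)$ bits. We also solve equations of the second kind in near-linear time when the resolvent kernel is resolved by polynomials of degree less than $n$ (Theorem \ref{THM:solve}).

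The obstacle to using the FFT directly is that a polynomial of degree $n$ contains frequencies as high as $n^2$. However, frequencies near $\Omega\gg n$ occur only within a distance of about $(n/\Omega)^2$ from the endpoints. Each octave can therefore be convolved on its own short uniform grid, and all the grids together have $\bigO(n)$ points. Splitting a convolution into spatially localized frequency bands is a familiar idea; see, for example, Jiang and Greengard \cite{jg}. We also borrow the sampling kernel of Helms and Thomas \cite{hel} and the principle of the nonuniform FFT \cite{dr}.

In Section \ref{SEC:loc} we prove the localization and deduce a multilevel representation of $h$. Section \ref{SEC:algo} turns it into an algorithm for Chebyshev series and analyzes the errors. Section \ref{SEC:jac} extends the results to the Jacobi family, and Section \ref{SEC:eq} treats integral equations. Limitations are discussed in the final section.

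An operation is an arithmetic operation or an evaluation of an elementary function or, in Section \ref{SEC:jac}, of the gamma function. Functions are evaluated only in the precomputation, which does not involve $\ua$ or $\ub$. The letter $C$ denotes constants that may change from line to line. They are absolute, except in Section \ref{SEC:jac}, where they depend on the Jacobi parameters. The lower bound on $\varepsilon$ in \eqref{ass} is used only through $L=\bigO(n/\log n)$, so $\varepsilon$ may be replaced by $(\varepsilon/n)^C$ whenever convenient.

\section{Locality of filtered Chebyshev series}\label{SEC:loc}
We begin with a low-pass filter. For an integer $r\geqslant2$, later taken proportional to $L$, let
\[
\phi(x)=\frac{\sin(3x/2)}{\pi x}\left(\frac{\sin(x/(2r))}{x/(2r)}\right)^{r}.
\]
We write $\hat v(\omega)=\int v(x)e^{-i\omega x}\md x$ and call the support of $\hat v$ the spectrum of $v$.

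\begin{lemma}[Properties of the filter]\label{LEM:phi}
We have $\hat\phi(\omega)=1$ for $|\omega|\leqslant1$ and $\hat\phi(\omega)=0$ for $|\omega|\geqslant2$. For complex $z$ and real $x$,
\begin{equation}
|\phi(z)|\leqslant\tfrac12e^{2|\Im z|},\qquad |\phi(x)|\leqslant\frac{\min\{1,(2r/|x|)^r\}}{1+|x|}. \label{phi}
\end{equation}
Moreover, $\int\phi=1$, $\int x^k\phi(x)\md x=0$ for $1\leqslant k\leqslant r-1$, and
\begin{equation}
\int|x|^{r-1}|\phi(x)|\md x\leqslant4(2r)^{r-1}. \label{mom}
\end{equation}
\end{lemma}
\begin{proof}
The function $\hat\phi$ is the indicator of $[-3/2,3/2]$ convolved with the density of a sum of $r$ independent uniform variables on $[-1/(2r),1/(2r)]$. This gives its stated values, and shows that $\hat\phi\geqslant0$ and $\int\hat\phi=3$. The first bound in \eqref{phi} follows by Fourier inversion. The second holds because the first factor of $\phi$ is at most $\min\{1/2,1/(\pi|x|)\}\leqslant1/(1+|x|)$ in modulus. Hence the integral in \eqref{mom} is at most
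\[
2\int_0^\infty x^{r-2}\min\{1,(2r/x)^r\}\md x=2(2r)^{r-1}\Bigl(\frac1{r-1}+1\Bigr).
\]
The moments are read off from the derivatives of $\hat\phi$ at zero.
\end{proof}

The next lemma is a form of Bernstein's classical growth estimate.

\begin{lemma}[Growth off the interval]\label{LEM:growth}
Let $p$ be a polynomial of degree at most $n$ with $|p|\leqslant1$ on $[0,1]$, and let $z=x+iy$. Then $|p(z)|\leqslant\exp(2n\sqrt{|z|})$. If $0<x<1$, then also $|p(z)|\leqslant\exp(n|y|/\sqrt{x(1-x)})$.
\end{lemma}
\begin{proof}
Write $z=(1-\cos(\theta+i\tau))/2$ with $\theta,\tau$ real. As a function of $\theta+i\tau$, $p$ is a trigonometric polynomial of degree at most $n$, so $|p(z)|\leqslant e^{n|\tau|}$ by the maximum principle. The first claim follows from $|z|=(\cosh\tau-\cos\theta)/2\geqslant\tau^2/4$. For the second, $1-2x=\cos\theta\cosh\tau$ gives $4x(1-x)\leqslant\sin^2\theta$. Therefore $2|y|=|\sin\theta\sinh\tau|\geqslant2|\tau|\sqrt{x(1-x)}$.
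\end{proof}

Let $\mathcal P$ be the class of functions that vanish outside $[0,2]$ and agree on each of $(0,1)$ and $(1,2)$ with a polynomial of degree at most $n$. It contains $f$, $g$, and $h$. For $j\geqslant-1$, put
\[
\Omega_j=2^jn,\qquad\phi_j(x)=\Omega_j\phi(\Omega_jx),\qquad d(x)=\operatorname{dist}(x,\{0,1,2\}).
\]
The following theorem says that filtering changes a member of $\mathcal P$ appreciably only near the breakpoints.

\begin{theorem}[Locality]\label{THM:loc}
If $F\in\mathcal P$ and $d(x)\geqslant(64n/\Omega_j)^2+32r/\Omega_j$, then
\[
|(\phi_j*F)(x)-F(x)|\leqslant48\cdot2^{-r}\|F\|_\infty.
\]
\end{theorem}
\begin{proof}
Let $\|F\|_\infty=1$ and $\rho=16r/\Omega_j$, so that $d(x)\geqslant2\rho$. Let $p$ be the polynomial, possibly zero, that agrees with $F$ near $x$. If $|z-x|\leqslant\rho$, then $d(\Re z)\geqslant d(x)/2$. Lemma \ref{LEM:growth}, applied on the unit interval containing $x$, gives
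\[
|p(z)|\leqslant\exp\bigl(2n\rho/\sqrt{d(x)}\bigr)\leqslant e^{r/2}\leqslant2^r.
\]
By Cauchy's estimate, $p(x+y)=\sum_kp_ky^k$ with $|p_k|\leqslant2^r\rho^{-k}$. Set $S(y)=\sum_{k\leqslant r-2}p_ky^k$. We claim that, for all real $y$,
\begin{equation}
|F(x+y)-S(y)|\leqslant3\cdot2^r\,(2|y|/\rho)^{r-1}. \label{taylor}
\end{equation}
Put $\tau=2|y|/\rho$, so that $|p_ky^k|\leqslant2^r2^{-k}\tau^k$. If $\tau\leqslant1$, then $F(x+y)=p(x+y)$, and the terms with $k\geqslant r-1$ sum to at most $2^r\tau^{r-1}$ in modulus. If $\tau>1$, then $|F(x+y)|\leqslant1$ and $|S(y)|\leqslant2\cdot2^r\tau^{r-1}$. This proves \eqref{taylor}.

The filter is even, and $\int\phi_jS=p_0=F(x)$ by Lemma \ref{LEM:phi}. Integrating \eqref{taylor} against $|\phi_j|$ and using \eqref{mom}, we bound the error by
\[
12\cdot2^r\bigl(4r/(\rho\,\Omega_j)\bigr)^{r-1}=12\cdot2^r\cdot4^{1-r}=48\cdot2^{-r}.
\]
\end{proof}

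We now divide the frequencies into octaves. Define
\[
\psi_0=\phi_0,\quad\chi_0=\phi_1,\qquad\psi_j=\phi_j-\phi_{j-1},\quad\chi_j=\phi_{j+1}-\phi_{j-2}\quad(j\geqslant1).
\]
Level $j$ has a grid spacing $\Delta_j$ and a window $W_j$, given by
\[
\Delta_j=\frac1{2\Omega_j},\qquad W_j=\{x:d(x)\leqslant\delta_j\},\qquad\delta_j=\Bigl(\frac{256n}{\Omega_j}\Bigr)^2+\frac{128r}{\Omega_j}.
\]
Note that $\delta_j$ is the threshold of Theorem \ref{THM:loc} for $\phi_{j-2}$. For $F\in\mathcal P$, we obtain
\begin{equation}
|(\psi_j*F)(x)|,\ |(\chi_j*F)(x)|\leqslant96\cdot2^{-r}\|F\|_\infty\qquad(x\notin W_j). \label{outside}
\end{equation}
For $j\geqslant1$ this follows by subtraction. For $j=0$ it holds because $W_0\supset[0,2]$, so that $F(x)=0$.

Let $J$ be the least level with $\delta_J\leqslant1/(4n^2)$. Then $\Omega_J\leqslant2048\,rn^2$. We shall recover $h$ from its values at the Chebyshev points
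\[
x_k=\sin^2\frac{(2k+1)\pi}{4n},\qquad0\leqslant k<n,
\]
all of which satisfy $d(x_k)\geqslant1/(4n^2)\geqslant\delta_J$.

We shall also use the following consequence of Poisson summation. If $v$ is continuous, decays like $x^{-2}$, and has its spectrum in $(-2\pi/\Delta,2\pi/\Delta)$, then
\begin{equation}
\int v(x)\md x=\Delta\sum_{l\in\mathbb Z}v(l\Delta). \label{trap}
\end{equation}

\begin{theorem}[Multilevel representation of the convolution]\label{THM:rep}
Let
\[
F_j[l]=(\chi_j*f)(l\Delta_j),\quad G_j[l]=(\chi_j*g)(l\Delta_j),\quad H_j[s]=\Delta_j\sum_{l\in\mathbb Z}F_j[l]\,G_j[s-l].
\]
Then, for $0\leqslant k<n$,
\[
\Bigl|h(x_k)-\sum_{j\leqslant J:\ x_k\in W_j}\Delta_j\sum_{s\in\mathbb Z}\psi_j(x_k-s\Delta_j)H_j[s]\Bigr|\leqslant96(J+1)2^{-r}\|h\|_\infty.
\]
\end{theorem}
\begin{proof}
For $j\geqslant1$, the spectrum of $\psi_j$ lies in $\Omega_j/2\leqslant|\omega|\leqslant2\Omega_j$, where $\hat\phi_{j+1}=1$ and $\hat\phi_{j-2}=0$. So $\hat\chi_j=1$ on the spectrum of $\psi_j$, and this is also true for $j=0$. Consequently,
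\[
\psi_j*h=\psi_j*(\chi_j*f)*(\chi_j*g).
\]
Each of the three factors has its spectrum in $[-4\Omega_j,4\Omega_j]$, and $8\Omega_j<2\pi/\Delta_j$. Thus \eqref{trap} applies to both convolution integrals and gives
\[
(\psi_j*h)(x)=\Delta_j\sum_s\psi_j(x-s\Delta_j)H_j[s].
\]
Finally, $\sum_{j=0}^J\psi_j=\phi_J$. Theorem \ref{THM:loc} bounds $h(x_k)-(\phi_J*h)(x_k)$, and \eqref{outside} bounds each omitted level.
\end{proof}

\section{Applying the convolution matrices}\label{SEC:algo}
To make Theorem \ref{THM:rep} an algorithm, we need to truncate the filters and compute the samples $F_j[l]$ and $G_j[l]$.

Let $\sigma_j=16r/\Omega_j$. For $\kappa\in\{\psi_j,\chi_j\}$, let $\kappa^\circ$ equal $\kappa$ on $[-\sigma_j,\sigma_j]$ and zero elsewhere. Since $\kappa$ involves at most two filters $\phi_i$, with $\Omega_j/4\leqslant\Omega_i\leqslant2\Omega_j$, the bound \eqref{phi} gives
\begin{equation}
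|\kappa(x)|\leqslant\frac{4\Omega_j}{1+\Omega_j|x|},\qquad|(\kappa-\kappa^\circ)(x)|\leqslant4\Omega_j2^{-r}\min\{1,(\sigma_j/x)^2\}. \label{kap}
\end{equation}
Hence, for $\Delta_j\leqslant\Delta\leqslant\pi\Delta_j$ and all real $x$,
\begin{equation}
\Delta\sum_l|\kappa^\circ(x-l\Delta)|\leqslant C\log r,\qquad\Delta\sum_l|(\kappa-\kappa^\circ)(x-l\Delta)|\leqslant Cr2^{-r}. \label{sums}
\end{equation}
The first sum has $\bigO(r)$ nonzero terms.

\begin{lemma}[Evaluation of a Chebyshev series]\label{LEM:eval}
Let $p$ be a polynomial of degree at most $n$ on $[0,1]$, and let $P(\theta)=p(\sin^2(\theta/2))$. For $t\in[0,1]$, put $\theta_t=2\arcsin\sqrt t$ and
\begin{equation}
\tilde p(t)=\frac\pi{2n}\sum_{l\in\mathbb Z}\psi_0^\circ\Bigl(\theta_t-\frac{\pi l}{2n}\Bigr)P\Bigl(\frac{\pi l}{2n}\Bigr). \label{eval}
\end{equation}
Then $|\tilde p(t)-p(t)|\leqslant Cr2^{-r}\|p\|_\infty$.
\end{lemma}
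\begin{proof}
The trigonometric polynomial $P$ has degree at most $n$, so $P=\psi_0*P$. The integrand of this convolution has its spectrum in $[-3n,3n]$. By \eqref{trap}, formula \eqref{eval} is exact with $\psi_0$ in place of $\psi_0^\circ$. Now use \eqref{sums}.
\end{proof}

The $4n$ samples of $P$ in a period are obtained from the Chebyshev coefficients of $p$ by one FFT. Each value $\tilde p(t)$ then costs $\bigO(r)$ operations.

Next, let $\ell_j=\min\{1/2,2\delta_j\}$, and let $m_j$ be the least power of two with $m_j\geqslant8\Omega_j\delta_j$. Omitting the subscript $j$, Fej\'er's first rule on $[0,\ell]$ has the nodes and weights
\[
t=\ell\sin^2\frac\vartheta2,\quad w_t=\frac\ell m\Bigl(1-2\sum_{k=1}^{m/2}\frac{\cos2k\vartheta}{4k^2-1}\Bigr),\qquad\vartheta=\frac\pi{2m},\frac{3\pi}{2m},\ldots,\frac{(2m-1)\pi}{2m}.
\]
It is exact for degrees less than $m$, and its weights can be computed by an FFT \cite{wal}. Let $X_j$ consist of these nodes and their reflections $1-t$, which carry the same weights.

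\begin{lemma}[Quadrature near the endpoints]\label{LEM:quad}
The weights are positive, their sum over $X_j$ is at most one, and every interval $I$ satisfies
\begin{equation}
\sum_{t\in X_j\cap I}w_t\leqslant C(|I|+1/\Omega_j). \label{mass}
\end{equation}
For $x\in W_j$,
\begin{equation}
\Bigl|(\chi_j*f)(x)-\sum_{t\in X_j}w_t\chi_j(x-t)f(t)\Bigr|\leqslant C\Omega_j2^{-r}\|f\|_\infty. \label{quad}
\end{equation}
\end{lemma}
\begin{proof}
We omit the subscript $j$. The weights sum to $2\ell\leqslant1$, and they are positive because $\sum_{k=1}^{m/2}2/(4k^2-1)=1-1/(m+1)$. The expression in parentheses in $w_t$ is a partial sum of the Fourier series of $(\pi/2)|\sin\vartheta|$, with remainder at most $1/(m+1)\leqslant\sin\vartheta$. So $w_t\leqslant3\ell\sin\vartheta/m$. Assign to $t$ the cell obtained by varying $\vartheta$ by at most $\pi/(2m)$. The cells do not overlap, and the cell of $t$ has length $\ell\sin\vartheta\sin(\pi/(2m))$. This is at least $w_t/3$ and at most $\pi\ell/(2m)\leqslant1/\Omega$, which proves \eqref{mass}.

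If $\ell<t<1-\ell$, then $\ell=2\delta$ and $|x-t|>\delta\geqslant\sigma$. By \eqref{kap}, such $t$ contribute at most $4\Omega2^{-r}\|f\|_\infty$ to $(\chi*f)(x)$.

On $[0,\ell]$, the integrand $\chi(x-t)f(t)$ is the restriction of an entire function of $t$. In the Bernstein ellipse of $[0,\ell]$ with parameter $4$, we have $|\Im t|\leqslant\ell\leqslant2\delta$ and $|t|\leqslant2\ell\leqslant4\delta$. By \eqref{phi} and Lemma \ref{LEM:growth}, the integrand is bounded there by
\[
2\Omega e^{8\Omega\delta}e^{4n\sqrt\delta}\|f\|_\infty\leqslant2\Omega e^{9\Omega\delta}\|f\|_\infty=:B,
\]
since $256n\leqslant\Omega\sqrt\delta$. A function analytic and bounded by $B$ in the ellipse with parameter $\varrho$ is within $2B\varrho^{1-m}/(\varrho-1)$ of a polynomial of degree less than $m$ \cite[Theorem 8.2]{tre}. As the weights are positive, the quadrature error is at most
\[
CB4^{-m}\leqslant C\Omega e^{9\Omega\delta}4^{-8\Omega\delta}\|f\|_\infty\leqslant C\Omega e^{-\Omega\delta}\|f\|_\infty.
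\]
Since $\Omega\delta\geqslant r$, this has the required size. The interval $[1-\ell,1]$ is treated by reflection.
\end{proof}

These pieces are assembled in Algorithm \ref{ALGO:conv}.

\begin{algorithm}[h]
\caption{Application of the convolution matrix $R$}\label{ALGO:conv}
\begin{algorithmic}[1]
\STATE Compute $\tilde f(t)$ and $\tilde g(t)$ for $t\in X_j$, $0\leqslant j\leqslant J$, by two FFTs and \eqref{eval}.
\STATE For each $j$, set $\tilde F_j[l]=\sum_{t\in X_j}w_t\chi_j^\circ(l\Delta_j-t)\tilde f(t)$ if $l\Delta_j\in W_j$, and $\tilde F_j[l]=0$ otherwise. Form $\tilde G_j$ in the same way. Each sequence is stored as at most three blocks of consecutive entries.
\STATE Compute $\tilde H_j[s]=\Delta_j\sum_l\tilde F_j[l]\tilde G_j[s-l]$ by convolving each pair of blocks with zero-padded FFTs.
\STATE Set $\tilde h_k=\sum_{j\leqslant J:\,x_k\in W_j}\Delta_j\sum_s\psi_j^\circ(x_k-s\Delta_j)\tilde H_j[s]$ for $0\leqslant k<n$.
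\STATE By an FFT, compute the Chebyshev coefficients $\tilde\uc$ of the polynomial of degree less than $n$ that takes the values $\tilde h_k$ at the points $x_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Cost and accuracy]\label{THM:main}
Assume \eqref{ass}, and let $r=\lceil C_0L\rceil$, where $C_0$ is a sufficiently large absolute constant. Then Algorithm \ref{ALGO:conv} takes $\bigO(nL)$ operations, including precomputation. In exact arithmetic,
\[
\|\tilde\uc-R\ub\|_2\leqslant\varepsilon\|\ua\|_2\|\ub\|_2,
\]
where $R\ub$ is padded with zeros to length $n$.
\end{theorem}
\begin{proof}
We first bound the error. By bilinearity, assume $\|\ua\|_2=\|\ub\|_2=1$, so that $\|f\|_\infty,\|g\|_\infty\leqslant\sqrt n$ and $\|h\|_\infty\leqslant n$. Call a quantity \emph{moderate} if it is at most $C(nr)^C$ in modulus, and \emph{negligible} if it is at most $C(nr)^C2^{-r}$. Here $C$ is independent of $r$ and of all indices. The numbers $J$, $\Omega_j$, $\delta_j$, and $m_j$ are moderate.

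By Lemma \ref{LEM:eval}, $\tilde f(t)-f(t)$ is negligible. It follows that $\tilde F_j[l]-F_j[l]$ is negligible for every $l\in\mathbb Z$: use \eqref{quad} and \eqref{kap} if $l\Delta_j\in W_j$, and \eqref{outside} otherwise. By \eqref{sums},
\[
\Delta_j\sum_l|F_j[l]|\leqslant\|f\|_\infty\sup_t\Delta_j\sum_l|\chi_j(l\Delta_j-t)|
\]
is moderate. So is $\Delta_j\sum_l|\tilde F_j[l]|$, since it has a moderate number of nonzero terms. The same statements hold for $g$. Therefore $H_j[s]$ is moderate, and
\[
\tilde H_j[s]-H_j[s]=\Delta_j\sum_l(\tilde F_j-F_j)[l]\,G_j[s-l]+\Delta_j\sum_l\tilde F_j[l]\,(\tilde G_j-G_j)[s-l]
\]
is negligible. Theorem \ref{THM:rep} and \eqref{sums} now show that $\tilde h_k-h(x_k)$ is negligible. Since $h$ has degree less than $n$ on $[0,1]$, discrete orthogonality gives
\[
\|\tilde\uc-\uc\|_2\leqslant\sqrt2\max_k|\tilde h_k-h(x_k)|\leqslant C(nr)^C2^{-r}.
\]
This is at most $\varepsilon$ if $C_0$ is large enough.

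For the cost, note that $r=\bigO(n/\log n)$, and hence $J=\bigO(\log n)$. Since $\Omega_j\delta_j=2^{16-j}n+128r$, we have
\begin{equation}
\sum_{j=0}^Jm_j=\bigO(n+rJ)=\bigO(n). \label{count}
\end{equation}
In steps 1 and 2, each quadrature node interacts with $\bigO(r)$ grid points, so these steps take $\bigO(n\log n+nr)$ operations. The window $W_j$ contains $\bigO(m_j)$ grid points, so step 3 and the Fej\'er weights take $\bigO(\sum_jm_j\log m_j)=\bigO(n\log n)$ operations.

Because $x_k\geqslant((2k+1)/(2n))^2$ and the points are symmetric about $1/2$, only $\bigO(n\sqrt{\delta_j})$ of them lie in $W_j$. Moreover,
\[
\sum_j\sqrt{\delta_j}\leqslant\sum_{j\geqslant0}\bigl(2^{8-j}+2^{-j/2}\sqrt{128r/n}\bigr)=\bigO(1).
\]
Thus step 4 takes $\bigO(nr)$ operations, and step 5 takes $\bigO(n\log n)$. Each of the $\bigO(nr)$ filter values that occur is precomputed in $\bigO(1)$ operations.
\end{proof}

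The algorithm also reveals a structure of $R$. The only products of data with data are the $\bigO(n)$ pointwise products in step 3. Hence there are matrices $\mathcal A$, $\mathcal B$, and $\mathcal C$ of dimensions $\bigO(n)$, independent of the kernel, such that
\[
\|R-\mathcal C\operatorname{diag}(\mathcal A\ua)\,\mathcal B\|_2\leqslant\varepsilon\|\ua\|_2\qquad\text{for all }\ua,
\]
and each of them can be applied in $\bigO(nL)$ operations. This is an approximate counterpart of the diagonalization of circulant matrices by the FFT.

We turn to rounding errors. We use the standard model of floating-point arithmetic with unit roundoff $\ur$, without overflow or underflow. The precomputed matrix entries and roots of unity are assumed to be correctly rounded. Sums are evaluated pairwise, and FFTs are of radix two. We need three known bounds, valid for lengths $\bigO(n)$ when $\ur\log n$ is small.
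\begin{enumerate}
\item[(i)] A computed matrix--vector product $Bv$ has componentwise error at most $C\ur\log n\,|B||v|$ \cite[Chapters 3 and 4]{hig}.
\item[(ii)] An FFT has relative error at most $C\ur\log n$ in the $2$-norm \cite[Theorem 24.2]{hig}.
\item[(iii)] An FFT convolution of $v$ and $v'$ has error at most $C\ur\log n\,\|v\|_2\|v'\|_2$ in the maximum norm \cite{per}.
\end{enumerate}

\begin{theorem}[Numerical stability]\label{THM:stab}
Under the assumptions of Theorem \ref{THM:main}, suppose that $L\ur$ is less than a sufficiently small absolute constant. In the model just described, the output $\uc^{\rm fl}$ of Algorithm \ref{ALGO:conv} satisfies
\[
\|\uc^{\rm fl}-R\ub\|_2\leqslant(\varepsilon+CL^3\ur)\|\ua\|_2\|\ub\|_2.
\]
\end{theorem}
\begin{proof}
Measure the samples $P_l=P(\pi l/(2n))$, the values $v_t$ at the nodes $X_j$, and the sequences $F$ of step 2 by the norms whose squares are
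\[
\frac1{4n}\sum_{l=0}^{4n-1}|P_l|^2,\qquad\sum_{t\in X_j}w_t|v_t|^2,\qquad\Delta_j\sum_l|F[l]|^2,
\]
respectively. For the outputs of steps 3 and 4, use the maximum norm. We show that each stage has a small norm $\beta$, and commits an error of at most $C\beta\ur\log n$ times the norm of its input. For step 3, the latter means the product of the norms of the two inputs.

For the FFTs in steps 1 and 5, this holds with $\beta\leqslant\sqrt2$, by discrete orthogonality and (ii). For step 3, it holds with $\beta=1$, by the Cauchy--Schwarz inequality and (iii). For the other stages, by (i), it is enough to bound the norm of the matrix of absolute values. For step 4, \eqref{sums} gives $\beta\leqslant C(J+1)\log r$.

For step 2, divide $[x-\sigma_j,x+\sigma_j]$ into $\bigO(r)$ intervals of length $1/\Omega_j$. By \eqref{kap} and \eqref{mass},
\begin{equation}
\sum_{t\in X_j}w_t|\chi_j^\circ(x-t)|\leqslant C\log r. \label{schur}
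\end{equation}
The Cauchy--Schwarz inequality and \eqref{sums} then give
\[
\Delta_j\sum_l\Bigl(\sum_tw_t|\chi_j^\circ(l\Delta_j-t)||v_t|\Bigr)^2\leqslant C\log^2r\sum_tw_t|v_t|^2,
\]
so $\beta\leqslant C\log r$.

It remains to consider \eqref{eval}. Let $B_{tl}$ be the sum of the absolute values of the coefficients multiplying $P_l$, for $0\leqslant l<4n$. By \eqref{sums}, $\sum_lB_{tl}\leqslant C\log r$. The map $\theta\mapsto\sin^2(\theta/2)$ is Lipschitz and $\Omega_j\geqslant n$. So, by \eqref{mass}, the nodes with $\theta_t$ in an interval of length $1/n$ have total weight at most $C/n$. Only $\bigO(1)$ periods contribute to \eqref{eval}, as $\sigma_0=\bigO(1)$. Arguing as for \eqref{schur}, we obtain $\sum_tw_tB_{tl}\leqslant Cn^{-1}\log r$. The same use of the Cauchy--Schwarz inequality gives $\beta\leqslant C\log r$.

There are a bounded number of stages. The total rounding error is therefore at most $C\ur\log n\,\|\ua\|_2\|\ub\|_2$ times the product of their bounds $\beta$, in which steps 1 and 2 count twice. This product is $\bigO(\log n\log^5r)$, and $\log^2n\log^5r=\bigO(L^3)$. Adding the error of Theorem \ref{THM:main} completes the proof.
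\end{proof}

\section{Other classical orthogonal polynomials}\label{SEC:jac}
Jacobi series can be converted to Chebyshev series and back within the same cost. The method is that of Alpert and Rokhlin \cite{ar} for the Legendre case; see \cite{two} for another approach and further references. We include a proof because we need the dependence on both $\varepsilon$ and $\ur$.

\begin{lemma}[Change of Jacobi basis]\label{LEM:conv}
Fix two pairs of Jacobi parameters greater than $-1$, and assume \eqref{ass}. The $n\times n$ matrix $D$ that converts coefficients from one basis to the other satisfies $\|D\|_2\leqslant n^C$. A product $Dv$ can be computed in $\bigO(nL)$ operations with error at most $\varepsilon\|v\|_2$ in exact arithmetic, and at most $(\varepsilon+n^C\ur)\|v\|_2$ in floating-point arithmetic with $\ur\leqslant n^{-C}$.
\end{lemma}
\begin{proof}
Since $P_k^{(\alpha,\beta)}(-x)=(-1)^kP_k^{(\beta,\alpha)}(x)$, it suffices to change the first parameter. By \cite[(18.18.14)]{dlmf}, $P_k^{(\gamma,\beta)}=\sum_{i\leqslant k}D_{ik}P_i^{(\alpha,\beta)}$, where $D_{00}=1$ and, for $k\geqslant1$,
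\[
D_{ik}=\xi_i\zeta_k\frac{(\gamma-\alpha)_{k-i}}{(k-i)!}\frac{\Gamma(k+i+\gamma+\beta+1)}{\Gamma(k+i+\alpha+\beta+2)},
\]
\[
\xi_i=\frac{(2i+\alpha+\beta+1)\Gamma(i+\alpha+\beta+1)}{\Gamma(i+\beta+1)},\qquad\zeta_k=\frac{\Gamma(k+\beta+1)}{\Gamma(k+\gamma+\beta+1)}.
\]
The numerator of $\xi_0$ is read as $\Gamma(\alpha+\beta+2)$. By Stirling's formula, each factor is at most $n^C$ in modulus, and so $\|D\|_2\leqslant n^C$. If $\gamma-\alpha$ is a nonpositive integer, then $D$ has bounded bandwidth and we are done. Otherwise $D_{ik}=\xi_i\zeta_kE(i,k)$, where
\[
E(x,y)=\frac{\Gamma(y-x+\gamma-\alpha)\,\Gamma(y+x+\gamma+\beta+1)}{\Gamma(\gamma-\alpha)\,\Gamma(y-x+1)\,\Gamma(y+x+\alpha+\beta+2)}.
\]

Let $q$ be the least power of two exceeding a large constant times $L$. If $n\leqslant4q$, multiply directly. Otherwise, subdivide $[0,n)$ dyadically down to leaves of length $q$. The $\bigO(nq)$ entries whose indices lie in equal or adjacent leaves are applied directly. The other entries with $i<k$ are partitioned into $\bigO(n/q)$ blocks $I\times I'$, where $I$ and $I'$ are nonadjacent dyadic intervals of equal length $s\geqslant q$ with adjacent parents.

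For $x$ and $y$ in the Bernstein ellipses of $I$ and $I'$ with parameter $2$, we have $\Re(y\pm x)\geqslant3s/4$ and $|x|,|y|\leqslant2n$. By Stirling's formula, $E$ is analytic and at most $n^C$ in modulus there. Interpolation at $q$ Chebyshev points in each variable therefore has error at most $n^C2^{-q}$ on the block. By the choice of $q$, the resulting error in $D$ is at most $\varepsilon$ in the $2$-norm.

Let $\mathcal L_{I,\mu}$ denote the Lagrange polynomials for the Chebyshev points of $I$. To apply the interpolated blocks, first compute the moments $\sum_{k\in I'}\mathcal L_{I',\mu}(k)\zeta_kv_k$ on the leaves. Those of a parent follow from those of its children by two $q\times q$ transfer matrices, because its Lagrange polynomials can be expanded exactly in theirs. For each block, multiply the moments by the $q\times q$ matrix of sampled values of $E$. Then pass the results down the tree by the transposed transfer matrices, evaluate on the leaves, and scale by $\xi_i$. There are $\bigO(n/q)$ steps, each of cost $\bigO(q^2)$, including the formation of its matrix.

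The entries of any product of successive transfer matrices are values of the Lagrange polynomials of an interval at points of that interval. They are therefore bounded by the Lebesgue constant, which is $\bigO(\log q)$. So a rounding error committed at any step is amplified by at most $n^C$ in reaching any later step. If $\ur\leqslant n^{-C}$ with $C$ large enough, induction over the levels shows that all computed quantities are at most $n^C\|v\|_2$, and that the total rounding error is at most $n^C\ur\|v\|_2$.
\end{proof}

\begin{theorem}[Application of $R^{(\alpha,\beta)}$]\label{THM:jac}
Fix $\alpha,\beta>-1$, and assume \eqref{ass}. Let $\ua$ and $\ub$ be the coefficients of $f$ and $g$ in the basis $P_m^{(\alpha,\beta)}(2x-1)$. The coefficients $R^{(\alpha,\beta)}\ub$ of \eqref{V} in this basis can be computed in $\bigO(nL)$ operations, with error in the $2$-norm at most $\varepsilon\|\ua\|_2\|\ub\|_2$. In the floating-point model of Section \ref{SEC:algo} with $\ur\leqslant n^{-C}$, the error is at most $(\varepsilon+n^C\ur)\|\ua\|_2\|\ub\|_2$. The same holds for Legendre series, and for Gegenbauer series with a fixed parameter.
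\end{theorem}
\begin{proof}
The Chebyshev and Gegenbauer bases are diagonal rescalings of Jacobi bases, by factors between $n^{-C}$ and $n^C$ in modulus. Convert $\ua$ and $\ub$ to the Chebyshev basis by Lemma \ref{LEM:conv}, run Algorithm \ref{ALGO:conv}, and convert back. All these linear and bilinear maps have norm at most $n^C$. It therefore suffices to use the tolerance $\varepsilon n^{-C}$ in each, which changes $L$ by a constant factor.
\end{proof}

\section{Convolution integral equations}\label{SEC:eq}
Consider the equation
\begin{equation}
v(x)=s(x)+\int_0^xf(x-t)v(t)\md t,\qquad x\in[0,1], \label{eq}
\end{equation}
where $f$ and $s$ are Chebyshev series of degree less than $n$. Its solution is $v=s+K*s$, where the \emph{resolvent kernel} $K$ is the continuous solution of $K=f+f*K$ on $[0,1]$. An approximation of $K$ thus solves \eqref{eq} at the cost of one more convolution.

We compute $K$ on intervals of doubling length. The idea comes from Newton's method for the reciprocal of a power series \cite{kung}; a related dyadic splitting is used in the time-stepping method of \cite{hls}. For $T\leqslant1/2$ and $x\in[0,T]$, write $f^+(x)=f(T+x)$ and $K^+(x)=K(T+x)$. For a function $p$ on $[0,T]$, let
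\[
Q_p(x)=f^+(x)+\int_0^xf^+(x-t)p(t)\md t+\int_x^Tf(T+x-t)p(t)\md t.
\]
The first integral is the left half of a convolution of two functions on $[0,T]$, and the second is the right half of another. Splitting the integral in $K=f+f*K$ at $T$ gives $K^+=Q_K+f*K^+$. Hence
\begin{equation}
K^+=Q_K+K*Q_K\quad\text{on }[0,T]. \label{ext}
\end{equation}

Let $\mathcal I_T$ denote interpolation at the $n$ points $Tx_k$. Its Lebesgue constant on $[0,T]$ is at most $\lambda=1+\log n$ \cite{riv}. In Algorithm \ref{ALGO:solve}, polynomials are stored by their Chebyshev coefficients on the current interval. Convolutions are computed by Algorithm \ref{ALGO:conv}, and restrictions and interpolants by \eqref{eval} and an FFT.

\begin{algorithm}[h]
\caption{Computation of the resolvent kernel}\label{ALGO:solve}
\begin{algorithmic}[1]
\STATE Set $T=2^{-\lceil\log(\Lambda^2/\eta)\rceil}$, and let $p$ be the restriction of $f$ to $[0,T]$.
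\WHILE{$T<1$}
\STATE Extend $p$ to $[0,2T]$ by $p(T+x)=(Q_p+p*Q_p)(x)$, and set $p_1=\mathcal I_{2T}\,p$.
\STATE On $[0,2T]$, set $z=f+f*p_1-p_1$ and $p=\mathcal I_{2T}(p_1+z+p_1*z)$.
\STATE Replace $T$ by $2T$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Near-best approximation of the resolvent]\label{THM:solve}
Let $n\geqslant4$ be a power of two, and let $f$ have degree less than $n$. Suppose we are given $\Lambda\geqslant1$ and $\eta$ such that $|f|,|K|\leqslant\Lambda$ on $[0,1]$, some polynomial of degree less than $n$ is uniformly within $\eta$ of $K$, and
\[
2^{-n/\log n}\leqslant\eta\leqslant2^{-11}\lambda^{-4}\Lambda^{-5}.
\]
Then Algorithm \ref{ALGO:solve}, with internal tolerance $\eta(n\Lambda)^{-C}$, takes $\bigO(n\log^2(n/\eta))$ operations and returns a polynomial $p$ of degree less than $n$ with
\[
\|p-K\|_\infty\leqslant4\lambda\eta.
\]
This remains true in the floating-point model of Section \ref{SEC:algo} if $\ur\leqslant\eta(n\Lambda)^{-C}$.
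\end{theorem}
\begin{proof}
We show by induction that $|p-K|\leqslant e:=4\lambda\eta$ on $[0,T]$. Note that $e\leqslant1$, so this implies $|p|\leqslant2\Lambda$.

Each of steps 1, 3, and 4 consists of a bounded number of convolutions, evaluations, and FFTs on polynomials of degree less than $4n$. Under the inductive bounds, all their norms and inputs are at most $(n\Lambda)^C$. By Lemma \ref{LEM:eval} and Theorems \ref{THM:main} and \ref{THM:stab}, the stated tolerance and precision keep the computational error of each step below $\eta$. Also, if $|y-K|\leqslant e'$ on $[0,T]$, then comparison with the approximating polynomial gives
\begin{equation}
|\mathcal I_Ty-K|\leqslant\lambda e'+(1+\lambda)\eta\quad\text{on }[0,T]. \label{interp}
\end{equation}

Initially $|f-K|=|f*K|\leqslant T\Lambda^2\leqslant\eta$, so the error after step 1 is at most $2\eta\leqslant e$.

In step 3, we have $|Q_p-Q_K|\leqslant\Lambda e$ and $|Q_K|\leqslant2\Lambda^2$. By \eqref{ext}, the error of the extension is
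\[
|(Q_p-Q_K)+p*(Q_p-Q_K)+(p-K)*Q_K|\leqslant\Lambda e+2\Lambda^2e+2\Lambda^2e\leqslant5\Lambda^2e.
\]
By \eqref{interp}, the error $E=p_1-K$ of the computed $p_1$ satisfies
\[
|E|\leqslant5\lambda\Lambda^2e+(2+\lambda)\eta\leqslant23\lambda^2\Lambda^2\eta\leqslant1.
\]

In step 4, $z=f*E-E$. Since $f+K*f=K$, we have $z+K*z=-E$, and so
\[
p_1+z+p_1*z=K+E*z.
\]
Here $|E*z|\leqslant2\Lambda\|E\|_\infty^2\leqslant1058\,\lambda^4\Lambda^5\eta^2\leqslant\eta$. By \eqref{interp}, the new $p$ has error at most $\lambda\eta+(2+\lambda)\eta\leqslant e$ on $[0,2T]$. This completes the induction.

Finally, $\log\Lambda=\bigO(\log(1/\eta))$. So there are $\bigO(\log(1/\eta))$ passes through the loop, each of cost $\bigO(n\log(n/\eta))$.
\end{proof}

The polynomial $s+p*s$ is then within $4\lambda\eta\|s\|_\infty$ of the solution of \eqref{eq}, and it can be computed to the same order of accuracy by Algorithm \ref{ALGO:conv}.

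\section{Closing remarks}
The results above are asymptotic. We chose the window widths to keep the proofs short, and the resulting constants are large. We have not implemented the algorithms and make no claim about the degree at which they overtake the recurrences of \cite{ht,xl}. When $\min\{M,N\}=\bigO(L)$, the bound $\bigO(MN)$ is already as good as ours.

Two questions remain open. The polylogarithmic bound on rounding errors is proved only in the Chebyshev basis, and it would be useful to have one for each Jacobi basis in its natural norm. Theorem \ref{THM:solve} requires an equation of the second kind with a well-resolved resolvent kernel. It does not cover equations of the first kind, or the inversion of arbitrary finite sections of $I-R$.

\end{document}
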